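# Exact Estimation of a Diffusing Attitude on SO(3) under Colored Sensor Noise: A Zero–One Law for Prescribed Performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the attitude error can be held inside a prescribed envelope with probability one although every vector sensor is biased and noisy. The attitude is a nondegenerate diffusion on $\mathbb{SO}(3)$. The sensor noise is stationary, Gaussian, isotropic and independent of the motion, and its spectrum $S$ decays regularly and no faster than $\omega^{-2}$. If $\int_1^\infty\omega^{-4}S(\omega)^{-2}d\omega$ diverges, a causal estimator recovers the attitude exactly at all positive times from continuous measurements. If it converges, every causal estimator almost surely makes errors arbitrarily close to $180^\circ$ at arbitrarily late times. For sampled measurements with additional white noise, the least mean error is determined up to constant factors. It is attained by an explicit estimator that needs neither the gyroscope, the biases, nor the diffusion covariance. A corresponding test for exact recovery is proved for a rigid body driven by white torque.

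**Index Terms:** Attitude estimation, prescribed performance, colored noise, nonlinear filtering, quadratic variation, SO(3).

## I. Introduction

A vehicle infers its attitude from a gyroscope and from body-frame measurements of known directions. In low-cost units these directions are corrupted by bias, drift and white noise. Static methods [1] pass the errors on to the estimate. Kalman-type filters [2], complementary filters [3] and minimum-energy filters [4] reduce them, but do not enforce an error bound chosen in advance.

Prescribed performance [5] asks for such a bound at all times. Hashim [6] posed this requirement, together with almost sure convergence, for a stochastic attitude model with unknown gyroscope bias and unknown time-varying covariance. The analysis there takes the vector measurements to be exact, and perturbs them only in simulation. Two exact vectors already determine the attitude. The remaining question is whether any estimator can meet the requirement when they are not exact.

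For the linearized model the answer is no (Section V). The nonlinear model behaves differently. A measured direction moves on a sphere, so its rapid fluctuations lie in the plane orthogonal to it. If that plane can be detected beneath the noise, it reveals the direction up to sign, whatever the bias and the slow part of the noise may be.

The closest earlier work lies outside attitude estimation. Crisan, Kouritzin and Xiong [7] showed that the quadratic variation of the observation confines the filter to a level set, and applied this to Ornstein–Uhlenbeck noise. The mechanism for first-order Gauss–Markov noise is therefore theirs. By results of Cheridito [8] and van Zanten [9], a Brownian motion added to an independent fractional Brownian motion of index $H<1/2$ can be detected with certainty exactly when $H\ge1/4$. Chong, Delerue and Li [10] estimate integrated volatility under such noise. Chong, Delerue and Mies [11] prove rate optimality using parametric Gaussian models.

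Here the unknown is the current state. The signal is not Gaussian, and one Brownian motion drives both the signal and its covariance, so those converse results do not apply. Under Assumptions 1 and 2 below, the contributions are as follows.

1. An integral test on the noise spectrum separates two extremes. Either the attitude can be recovered exactly, so that every envelope holds almost surely, or every estimator almost surely violates every nontrivial envelope (Theorem 3).
2. For sampled data, one formula gives the order of the least mean error for every admissible spectrum, dyadic sampling period and white-noise level. An explicit estimator attains it (Theorem 1). No estimator improves on this order, even with all parameters known (Theorem 2).
3. For a differentiable attitude driven by white torque, with a noisy gyroscope and correspondingly smoother vector noise, the same test decides exact recovery (Theorem 4).

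The estimator borrows pre-averaging [12] and frequency weighting [13] from volatility estimation. Lemma 1 follows the approach of [14], and Lemma 2 starts from a computation that is standard for random shifts of Gaussian measures, as in [15].

Section II fixes notation and Section III states the model. Section IV contains the estimator and the theorems. Section V gives examples, and Section VI concludes.

## II. Notations and Preliminaries

The symbol $|\cdot|$ is the Euclidean or Frobenius norm, $[a]_\times b=a\times b$, and $\boldsymbol\Upsilon(A)$ is defined by $[\boldsymbol\Upsilon(A)]_\times=\frac12(A-A^\top)$. For an attitude $R$ and an estimate $\hat R$, put $\tilde R=R^\top\hat R$. The normalized Euclidean distance is
$$\|\tilde R\|_I=\tfrac14\mathrm{Tr}(\mathbf I_3-\tilde R)=\tfrac18|\hat R-R|^2=\sin^2(\theta/2),$$
where $\theta$ is the error angle.

Positive constants $c,C$ depend only on the reference vectors and the constants in Assumptions 1 and 2, unless stated otherwise. We write $a\asymp b$ if $ca\le b\le Ca$. The symbol $\mathcal O(a)$ denotes a random quantity whose $L^p$ norm is at most $C_pa$ for every finite $p$.

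For $j\ge0$ and $k\in\mathbb Z$, let $I_{jk}=[k2^{-j},(k+1)2^{-j}]$. Let $\Lambda_{jk}$ be the tent of height one on $I_{jk}$. Let $\chi_{jk}$ equal $\frac12$ on the left half of $I_{jk}$, $-\frac12$ on the right half, and zero elsewhere. Set
$$D_{jk}f=\int\chi_{jk}\,df=f(\text{midpoint})-\tfrac12f(\text{left end})-\tfrac12f(\text{right end}).$$
The $\chi_{jk}$ are orthogonal, with squared norm $2^{-j-2}$. A continuous function on $[0,2^{-l}]$ equals its chord plus $\sum_{j\ge l}\sum_k(D_{jk}f)\Lambda_{jk}$. Terms with $j\ge L$ vanish at multiples of $2^{-L}$. The origin of the grid will be moved as needed.

Two standard facts about relative entropy are used. For any event $E$,
$$P(E)\log\frac1{P'(E)}\le \mathrm{KL}(P\|P')+\log2. \tag{1}$$
For covariance matrices $A,B\succeq\lambda\mathbf I$,
$$\mathrm{KL}\big(\mathcal N(0,A)\|\mathcal N(0,B)\big)\le\tfrac12\mathrm{Tr}\big[(A-B)(B^{-1}-A^{-1})\big]\le\frac{|A-B|^2}{2\lambda^2}. \tag{2}$$

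We also use Borell's reverse hypercontractive inequality [16] with exponents $\frac12$ and $-1$. Let $\gamma$ be the standard Gaussian measure in any finite dimension, let $f>0$, and put $Tf(y)=\int f(\frac12y+\frac{\sqrt3}2u)\,d\gamma(u)$. Then
$$\int (Tf)^{-1}d\gamma\le\Big(\int\sqrt f\,d\gamma\Big)^{-2}. \tag{3}$$

## III. Problem Formulation

### A. Stochastic Kinematics and Measurements

As in [6], the attitude obeys the Stratonovich equation
$$dR=R\big[(\Omega_m-b)\,dt-\mathcal Q(t)\circ d\beta\big]_\times, \tag{4}$$
where $\Omega_m$ is the measured rate, $b$ is its bias, and $\beta$ is a standard Brownian motion in $\mathbb R^3$. The initial attitude is arbitrary. In this model the true attitude has a Brownian component. Section IV-D treats a differentiable attitude.

**Assumption 1.** The function $\Omega_m-b$ is deterministic, measurable and bounded. The matrix $\mathcal Q(t)$ is deterministic and Lipschitz, and both $\mathcal Q$ and $\mathcal Q^{-1}$ are bounded.

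Let $v_1,\dots,v_n$ be known unit vectors, with $v_1,v_2$ not collinear. The measurements are
$$y_i(t)=x_i(t)+b_i+N_i(t),\qquad x_i=R^\top v_i, \tag{5}$$
with arbitrary constant biases $b_i$. In Itô form,
$$dx_i=F(t)x_i\,dt+\Gamma_i\,d\beta,\qquad \Gamma_i=-[x_i]_\times\mathcal Q, \tag{6}$$
where $F$ is deterministic and bounded.

**Assumption 2.** The $3n$ noise components are continuous, centered, stationary Gaussian processes on $\mathbb R$, independent of each other and of $\beta$. The three components of $N_i$ share a spectral density $S_i$, which lies between two positive multiples of a profile $S$. The profile is even and equals $1$ on $[-1,1]$. On $[1,\infty)$, the function $\omega^2S(\omega)$ is nondecreasing and $\omega^{1+2\alpha}S(\omega)$ is nonincreasing, for some $\alpha\in(0,\frac14]$.

The main example is $S=\min(1,|\omega|^{-1-2H})$ with $0<H\le\frac12$. First-order Gauss–Markov noise has $H=\frac12$.

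Sampled measurements have period $\Delta=2^{-L}$, with $L\ge0$ an integer, and may contain white noise as well:
$$Y_i(t)=y_i(t)+\nu e_i(t),\qquad t=0,\Delta,2\Delta,\dots \tag{7}$$
Here $\nu\ge0$, and the $e_i(t)$ are standard Gaussian vectors, independent of each other and of everything else.

### B. Prescribed Performance and the Information Rate

An estimator is *causal* if $\hat R(t)$ is a measurable function of the data up to time $t$. An *envelope* is a positive function $\xi$ with $\limsup_{t\to\infty}\xi(t)<1$. An example is the function $(\xi_0-\xi_\infty)e^{-\ell t}+\xi_\infty$ of [6], with $\xi_\infty<1$. Prescribed performance is the event
$$\|\tilde R(t)\|_I<\xi(t)\quad\text{for all }t>0. \tag{8}$$

The results are expressed through
$$\mathcal I=1+\int_1^{1/\Delta}\frac{d\omega}{\omega^4\,(S(\omega)+\nu^2\Delta)^2},\qquad \mathcal I_\infty=\int_1^\infty\frac{d\omega}{\omega^4S(\omega)^2}. \tag{9}$$

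At scale $2^{-j}$, define the noise level, the signal-to-noise ratio and a weight:
$$s_j^2=2^jS(2^j),\qquad \rho_j=2^{-j}/s_j^2,\qquad w_j=2^j\rho_j^2.$$
Assumption 2 gives $s_0=1$ and
$$\rho_j\le1,\qquad s_{j+1}\le2^{-\alpha}s_j,\qquad \tfrac12\le w_{j+1}/w_j\le2. \tag{10}$$

Let $J$ be the largest $j\in\{0,\dots,L\}$ with $S(2^j)\ge\nu^2\Delta$, or $0$ if there is none. Then
$$S(2^J)\le4\nu^2\Delta\quad\text{if }J<L. \tag{11}$$
The integral of $\omega^{-4}S^{-2}$ over $[2^j,2^{j+1}]$ is comparable to $w_j$. By (11), frequencies above $2^J$ contribute at most $Cw_J$ to $\mathcal I$. Hence
$$\mathcal I\asymp\sum_{j\le J}w_j\le2^{J+1},\qquad \mathcal I_\infty<\infty\iff\sum_jw_j<\infty. \tag{12}$$

**Lemma 1.** Let $N$ be one noise component.

(a) For finitely supported coefficients, $\mathrm{Var}\sum c_{jk}D_{jk}N/s_j\le C\sum c_{jk}^2$. Also $N(t+h)-N(t)=\mathcal O(h^\alpha)$ for $0<h\le1$.

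(b) For a constant $\kappa>0$ with $\kappa^2\le\frac18$, the process $N$ has the law of
$$N^\circ+\kappa\sum_{j,k}s_j\eta_{jk}\Lambda_{jk},$$
where the $\eta_{jk}$ are independent standard Gaussian variables and $N^\circ$ is an independent continuous process.

**Proof.** See Appendix A.

The next lemma shows that the part of this series supported in $[0,1]$ can hide any Itô process with bounded coefficients. Denote that part by $N^\bullet$, with $\eta_{jk}\in\mathbb R^{3n}$.

**Lemma 2.** Suppose $\mathcal I_\infty<\infty$. Let $z$ be an $\mathbb R^{3n}$-valued Itô process on $[0,1]$ with bounded coefficients and $z(0)=z(1)=0$. Let $A$ be an event with $\mathbb P(A)\ge p>0$, and let $N^\bullet$ be independent of $(z,A)$. Then every measurable set of paths $E$ satisfies
$$\mathbb P(A,\ z+N^\bullet\in E)\ge c\,\mathbb P(N^\bullet\in E)^2,$$
where $c>0$ depends also on $p$, $\mathcal I_\infty$ and the coefficient bounds.

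**Proof.** See Appendix B.

## IV. Nonlinear Stochastic Estimation on SO(3) with Noisy Vectors

### A. A Covariance Estimator

Define
$$l=\lfloor\tfrac12\log_2\mathcal I\rfloor,\quad \tau=2^{-l},\quad h=2^{-\lceil(\alpha/2)\log_2\mathcal I\rceil},\quad K=\lceil h^{\alpha-1}\rceil,\quad m=2^{L-J}.$$
Note that $\sum_{j<l}w_j\le2^l\le\mathcal I^{1/2}$. By (10) and (12), there is $\mathcal I_0=\mathcal I_0(\alpha)$ such that $\mathcal I\ge\mathcal I_0$ implies $l\le J-2$, $\tau\le h$, $Kh+2\tau\le1$, and
$$\sum_{j=l}^{J-2}w_j\asymp\mathcal I\asymp\tau^{-2}. \tag{13}$$

If $\mathcal I<\mathcal I_0$, output $\hat R=\mathbf I_3$. Otherwise proceed as follows at a sampling instant $t$. Steps 1–3 are applied to sensors 1 and 2, with the sensor index omitted.

1. **Average.** Put $\bar y(s)=\frac1m\sum_{q=0}^{m-1}Y(s-q\Delta)$.
2. **Find the axis.** With the grid origin at $t-\tau$, form
$$G(t)=\sum_{j=l}^{J-2}\ \sum_{0\le k<2^{j-l}}w_j\,(D_{jk}\bar y)(D_{jk}\bar y)^\top. \tag{14}$$
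Let $\hat u(t)$ be a unit eigenvector for the least eigenvalue, and put $\hat P=\hat u\hat u^\top$.
3. **Find the sign.** With $\delta_kf=f(t-kh)-f(t-(k+1)h)$, form
$$V=\sum_{0\le k<K}(\delta_k\hat P)(\delta_k\bar y).$$
Choose $\hat x=\pm\hat u(t)$ so that $\hat x^\top V\ge0$.
4. **Reconstruct.** Let $\hat R(t)$ minimize $\sum_{i=1}^2|\hat R^\top v_i-\hat x_i|^2$ over $\mathbb{SO}(3)$, as in [1].

Ties are broken by any measurable rule. The estimate is updated at multiples of $\tau$ and held in between. It uses only the samples and $S,\alpha,\Delta,\nu,v_1,v_2$.

**Theorem 1.** Under Assumptions 1 and 2, this estimator satisfies, for all $p\ge1$, $t,T\ge1$ and $a>0$,
$$\mathbb E\|\tilde R(t)\|_I^p\le C_p\,\mathcal I^{-p/2},\qquad \mathbb P\Big\{\sup_{1\le t\le T}\|\tilde R(t)\|_I\ge a\Big\}\le C_p\,T\,a^{-p}\,\mathcal I^{(1-p)/2}.$$

The constants do not depend on the initial attitude or on the sensor biases. The proof rests on an expansion of (14) that holds for general signals.

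**Lemma 3.** Let $\mathcal I\ge\mathcal I_0$ and $t\ge2\tau$. Replace $x_i$ in (5) by a process $dz=u\,dt+\Gamma\,d\beta$ with bounded adapted coefficients, independent of the noise. Then
$$G(t)=\int\Psi(s)\,\Gamma\Gamma^\top(s)\,ds+g\,\mathbf I_3+\mathcal O(\tau^{-1/2}).$$
Here $g$ and $\Psi\ge0$ are deterministic, $\Psi$ is supported in $[t-2\tau,t]$, and $\int\Psi\asymp\tau^{-1}$. The error constants depend also on the coefficient bounds.

**Proof.** The bias cancels in $D_{jk}$. Thus $D_{jk}\bar y=A_{jk}+s_j\zeta_{jk}$, where $s_j\zeta_{jk}$ is the noise part and $A_{jk}=\int\psi_{jk}\,dz$.

The function $\psi_{jk}$ is an average of left translates of $\chi_{jk}$ by less than $2^{-J}\le2^{-j-2}$. It is bounded by $\frac12$ and supported in an interval of length $\frac54 2^{-j}$. Its modulus equals $\frac12$ on a set of measure at least $2^{-j-1}$. By (13), $\Psi=\sum w_j\psi_{jk}^2$ has the stated properties.

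The Gaussian array $\zeta$ has three independent, identically distributed coordinates. Its covariance operator has norm at most $C$. For the colored noise this follows from Lemma 1(a), stationarity and the triangle inequality. The averaged white noise is independent between grid nodes, with variance $\nu^2/m\le s_J^2$. Its level-$j$ contribution to a coordinate of $\sum c_{jk}\zeta_{jk}$ therefore has standard deviation at most $2\cdot2^{-\alpha(J-j)}(\sum_kc_{jk}^2)^{1/2}$. Summing by Cauchy–Schwarz gives the bound.

*Noise term.* Since $w_js_j^2=\rho_j$, this term is $\sum\rho_j\zeta_{jk}\zeta_{jk}^\top$. Its mean is a multiple $g\mathbf I_3$ of the identity. Each entry has variance at most
$$C\sum_{j,k}\rho_j^2=C\tau\sum_jw_j\le C/\tau.$$
All $L^p$ norms of a centered Gaussian quadratic form are comparable, so the fluctuation is $\mathcal O(\tau^{-1/2})$.

*Cross term.* Given $z$, its entries are centered Gaussian with variance at most $C\sum w_j^2s_j^2|A_{jk}|^2$. Since $A_{jk}=\mathcal O(2^{-j/2})$, this is $\mathcal O(\sum_{j,k}\rho_j^3)=\mathcal O(1/\tau)$.

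*Signal term.* Put $M_{jk}=\int\psi_{jk}\Gamma\,d\beta$. Then $A_{jk}A_{jk}^\top=M_{jk}M_{jk}^\top+\mathcal O(2^{-3j/2})$. For fixed $j$ and fixed parity of $k$, the matrices $M_{jk}M_{jk}^\top-\int\psi_{jk}^2\Gamma\Gamma^\top ds$ are martingale differences of size $\mathcal O(2^{-j})$. Burkholder's inequality gives
$$\sum_k\Big(A_{jk}A_{jk}^\top-\int\psi_{jk}^2\Gamma\Gamma^\top ds\Big)=\mathcal O(\sqrt\tau\,2^{-j/2}).$$
The weighted sum over $j$ is $\mathcal O(\sqrt\tau\sum_j2^{j/2}\rho_j^2)$. Since $\rho_j\le1$,
$$\Big(\sum_j2^{j/2}\rho_j^2\Big)^2\le2\sum_j2^{j/2}\rho_j^2\sum_{j'\le j}2^{j'/2}\le C\sum_jw_j\le C\tau^{-2}.$$
This term is therefore also $\mathcal O(\tau^{-1/2})$. ∎

**Proof of Theorem 1.** The case $\mathcal I<\mathcal I_0$ follows from $\|\tilde R\|_I\le1$. Otherwise apply Steps 1–4 at any sampling instant $t\ge Kh+2\tau$, and write $P=xx^\top$.

*The axis.* Use Lemma 3 with (6). On the support of $\Psi$ we have $x(s)-x(t)=\mathcal O(\sqrt\tau)$. Hence $G=G_0+g\mathbf I_3+E$, where $E=\mathcal O(\tau^{-1/2})$ and
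$$G_0=[x(t)]_\times\Big(\int\Psi\,\mathcal Q\mathcal Q^\top ds\Big)[x(t)]_\times^\top.$$
This matrix annihilates $x(t)$ and is at least $c/\tau$ on the orthogonal plane. Let $\phi$ be the angle between the lines through $\hat u$ and $x(t)$. Minimality of $\hat u$ gives
$$c\tau^{-1}\sin^2\phi\le\hat u^\top G_0\hat u\le x^\top Ex-\hat u^\top E\hat u\le2|E|\sin\phi. \tag{15}$$
Thus $\hat P-P=\mathcal O(\mathcal I^{-1/4})$. The same holds at every time used in Step 3.

*The sign.* Put $T_0=Kh\asymp h^\alpha$. By Lemma 1(a), (10) and (12), $\bar y-y=\mathcal O(2^{-\alpha J})=\mathcal O(h^2)$. Also $\hat P-P=\mathcal O(h^2)$, because $\alpha\le\frac14$. Therefore
$$V=\sum_k\delta_kP\,\delta_kx+\sum_k\delta_kP\,\delta_kN+\mathcal O(T_0h).$$

Given $N$, the second sum is the integral of a deterministic step function against $P$, an Itô process with bounded coefficients. It is thus $\mathcal O(\sqrt{T_0}\,h^\alpha)=\mathcal O(T_0h^{\alpha/2})$.

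For the first sum, use the identity for unit vectors
$$(aa^\top-bb^\top)(a-b)=\tfrac12|a-b|^2(a+b).$$
The sum equals $x(t)\sum_k|\delta_kx|^2+\mathcal O(T_0^{3/2})$. By Itô's formula, $\sum_k|\delta_kx|^2=\int_{t-T_0}^t|\Gamma|^2ds+\mathcal O(\sqrt{T_0h})$. Since $|\Gamma|\ge c$, we obtain
$$V/T_0=\lambda\,x(t)+\mathcal O(h^{\alpha/2}),\qquad\lambda\ge c.$$

The sign is correct if $\phi<\pi/4$ and $V$ makes an angle less than $\pi/4$ with $x(t)$. Since $h\asymp\mathcal I^{-\alpha/2}$, Markov's inequality with high moments bounds the probability of failure by $C_q\mathcal I^{-q}$ for every $q$. Hence $\hat x_i-x_i=\mathcal O(\mathcal I^{-1/4})$.

*The attitude.* Step 4 gives $\sum_{i\le2}|(\hat R-R)^\top v_i|^2\le4\sum_{i\le2}|\hat x_i-x_i|^2$. Rotations preserve cross products, and $v_1,v_2,v_1\times v_2$ form a basis. So $\hat R-R=\mathcal O(\mathcal I^{-1/4})$.

The oscillation of $R$ over a holding interval is $\mathcal O(\sqrt\tau)$. The supremum of $\|\tilde R\|_I$ over that interval is therefore $\mathcal O(\mathcal I^{-1/2})$. A union bound over at most $CT\mathcal I^{1/2}$ intervals finishes the proof. ∎

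### B. Optimality of the Rate

**Theorem 2.** Under Assumptions 1 and 2, every causal estimator based on (7) satisfies
$$\mathbb E\|\tilde R(t)\|_I\ge c\,\mathcal I^{-1/2}$$
at every sampling instant $t\ge1$. This holds even if it knows $R(0)$, $\Omega_m$, $\mathcal Q$, the spectra and all biases.

The proof shows that a window of length $\mathcal I^{-1/2}$ carries only a bounded amount of information about the rotation accumulated within it.

**Proof.** Let $\tau=2^{-l}$ now be the largest power of two not exceeding $\epsilon\mathcal I^{-1/2}$. The number $\epsilon\le\frac12$ is chosen last, and the constants before that choice do not depend on it.

Measure time from $t-\tau$ and put $\Theta=\beta(\tau)-\beta(0)$. Stack the sensors, so that $x\in\mathbb R^{3n}$ has diffusion matrix $\Gamma(s)=\Gamma(s,x(s))$. Sums run over $l\le j<L$ and $0\le k<2^{j-l}$, and may be empty. Put $\sigma_j=s_{\min(j,J)}$ and $r_j=2^{-j}/\sigma_j^2$. By (12) and Cauchy–Schwarz,
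$$\sum_j2^jr_j^2\le C\mathcal I,\qquad\sum_jr_j\le C\sqrt{\tau\mathcal I}. \tag{16}$$

*Step 1: reduction.* At the sample times, the total noise can be represented as an independent remainder plus
$$\kappa s_{l-1}\eta_*\Lambda_{l-1,0}+\kappa\sum_{j,k}\sigma_j\eta_{jk}\Lambda_{jk}.$$
Lemma 1(b) supplies the first term and the terms with $j<J$.

The terms with $j\ge J$ can be split off from the white noise. Indeed, the sampled tents of level $j$ have disjoint supports and squared norm at most $2^{-j}/\Delta$. By (11), the covariance of these terms has norm at most
$$\kappa^2s_J^2\sum_{j\ge J}2^{-j}/\Delta\le8\kappa^2\nu^2\le\nu^2.$$

Condition on the remainder and on the motion up to time $0$. Since $\Lambda_{l-1,0}(s)=s/\tau$ on $[0,\tau]$, the data are then functions of
$$U_*=x(\tau)-x(0)+\kappa s_{l-1}\eta_*,\qquad U_{jk}=D_{jk}x+\kappa\sigma_j\eta_{jk}.$$
Let $\mathsf P$ be the law of $(\Theta,U)$.

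*Step 2: a conditionally Gaussian model.* Let $\mathcal G_j$ be generated by the increments of $\beta$ over the level-$j$ intervals in $[0,\tau]$. Run the Euler scheme for (6) with step $2^{-j}$, integrating $F$ exactly over each step. Its mean square error is at most $C2^{-j}$, by the usual Gronwall argument [17].

Project its value at time $k2^{-j}$ onto the ball $|x|\le\sqrt n$, and substitute the result into $\Gamma(k2^{-j},\cdot)$. This gives a bounded matrix $\Gamma_{jk}$ that is $\mathcal G_j$-measurable and known at time $k2^{-j}$. It satisfies
$$\mathbb E|\Gamma(s)-\Gamma_{jk}|^2\le C2^{-j}\ \ (s\in I_{jk}),\qquad\mathbb E|\Gamma_{jk}-\Gamma(0)|^2\le C\tau. \tag{17}$$
By the Itô isometry, $\mathbb E|D_{jk}x-\Gamma_{jk}D_{jk}\beta|^2\le C4^{-j}$.

Let $\mathsf P'$ be the law of $(\Theta,U')$, where
$$U'_*=\kappa s_{l-1}\eta_*,\qquad U'_{jk}=\Gamma_{jk}D_{jk}\beta+\kappa\sigma_j\eta_{jk}.$$
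Given $\beta$, the vectors $U$ and $U'$ are Gaussian with the same covariance. Data processing and (16) yield
$$\mathrm{KL}(\mathsf P\|\mathsf P')\le C\rho_{l-1}+C\tau\sum_jr_j\le C. \tag{18}$$

*Step 3: removing the dependence on $\Theta$.* Define $\Sigma_j(\Gamma)=2^{-j-2}\Gamma\Gamma^\top+\kappa^2\sigma_j^2\mathbf I$. Let $\mathsf P''$ be the law under which $(\Theta,U'_*)$ is distributed as before, while the $U'_{jk}$ are independent of it and of each other, with laws $\mathcal N(0,\Sigma_j(\Gamma(0)))$.

Apply the chain rule for relative entropy from coarse levels to fine levels. Under $\mathsf P'$, the variables preceding level $j$ are determined by $\mathcal G_j$ and the earlier $\eta$'s. Given these, the $D_{jk}\beta$ are independent $\mathcal N(0,2^{-j-2}\mathbf I_3)$ vectors. So the $U'_{jk}$ are conditionally independent with laws $\mathcal N(0,\Sigma_j(\Gamma_{jk}))$.

Convexity of relative entropy, followed by (2), (17) and (16), gives
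$$\mathrm{KL}(\mathsf P'\|\mathsf P'')\le C\sum_{j,k}r_j^2\,\mathbb E|\Gamma_{jk}-\Gamma(0)|^2\le C\tau^2\mathcal I\le C. \tag{19}$$

*Step 4: conclusion.* Let $\hat\Theta$ be any function of the data. Under $\mathsf P''$ it is independent of $\Theta$, so the event $|\hat\Theta-\Theta|\le\delta\sqrt\tau$ has probability at most $C\delta^3$. Apply (1) with (19), and then with (18). For a small constant $\delta$, the event has $\mathsf P$-probability at most $\frac12$. Hence $\mathbb E|\hat\Theta-\Theta|^2\ge c\tau$.

By (4), $R(0)^\top R(\tau)=\mathbf I_3-[\mathcal Q(0)\Theta]_\times+\mathcal O(\tau)$. Taking $\hat\Theta=-\mathcal Q(0)^{-1}\boldsymbol\Upsilon(R(0)^\top\hat R)$ gives
$$\mathbb E|\hat R-R(\tau)|^2\ge c\tau-C\tau^2.$$
The bound is uniform in the conditioning. A small constant $\epsilon$ completes the proof. ∎

### C. The Zero–One Law for Prescribed Performance

**Theorem 3.** Let Assumptions 1 and 2 hold, and let (5) be observed continuously.

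(i) If $\mathcal I_\infty=\infty$, there is a causal estimator, depending only on $S,\alpha,v_1,v_2$, such that
$$\mathbb P\{\hat R(t)=R(t)\text{ for all }t>0\}=1.$$

(ii) If $\mathcal I_\infty<\infty$, every causal estimator, even one that knows all parameters and $R(0)$, satisfies
$$\limsup_{t\to\infty}\|\tilde R(t)\|_I=1\quad\text{almost surely}.$$

The best probability of (8) is therefore one in case (i) and zero in case (ii), for every envelope. The amplitude of the noise has no effect on which case occurs.

**Proof.** (i) Sample $y$ with $\nu=0$ and let $L\to\infty$. Then $\mathcal I\to\infty$ and $Kh+2\tau\to0$. Choose a subsequence with $\sum\mathcal I^{-1/2}<\infty$.

Apply Steps 1–4 at a fixed dyadic time $t>0$. By the proof of Theorem 1, the mean errors along the subsequence are summable. The estimates therefore converge to $R(t)$ almost surely, simultaneously for all dyadic $t>0$. Define $\hat R$ at other times by limits along dyadic times from the left, using $\mathbf I_3$ where a limit fails to exist. Continuity of $R$ gives the claim.

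(ii) Fix $\delta>0$, and measure distances on $\mathbb{SO}(3)$ by rotation angle. We first show that there is $p(\delta)>0$ such that, for every $R^*$ and $t\ge\frac12$,
$$\mathbb P\big\{R(t)\text{ is within }\delta\text{ of }R^*\ \big|\ \beta(s),\ s\le t-\tfrac12\big\}\ge p(\delta). \tag{20}$$

For $a\le\frac12$, condition on the motion up to $t-a$. Choose $|\Omega^*|\le\pi/a$ with $R(t-a)e^{a[\Omega^*]_\times}=R^*$. A Girsanov change of measure replaces $\Omega_m-b$ by $\Omega^*$ on $[t-a,t]$. Its density has second moment at most $e^{C/a}$.

Under the new measure, $R(s)e^{(t-s)[\Omega^*]_\times}$ runs from $R^*$ to $R(t)$, with Itô coefficients bounded independently of $a$. For small $a=a(\delta)$, the event in (20) thus has new probability at least $\frac12$. Cauchy–Schwarz gives (20) with $p=\frac14e^{-C/a}$.

Now use Lemma 1(b) to write $N=N^\circ+\sum_rN^\bullet_r$, where $N_r^\bullet$ is supported in $[r,r+1]$. For an integer $r\ge0$, let $\mathcal F_r$ be generated by $N^\circ$, the $N^\bullet_{r'}$ with $r'<r$, and $\beta$ up to time $r$. Put $t_r=r+\frac12$.

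Let $z=x-x(r)$ on $[r,t_r]$, and let $z$ return linearly to zero on $[t_r,r+1]$. Conditionally on $\mathcal F_r$, this process satisfies the hypotheses of Lemma 2. Moreover $\hat R(t_r)=\Phi(z+N^\bullet_r)$ for a measurable map $\Phi$.

Cover $\mathbb{SO}(3)$ by $M$ balls of radius $\delta$. One of them contains $\Phi(N_r^\bullet)$ with conditional probability at least $1/M$. Let $R^*$ lie at angle $\pi$ from its center, and let $A$ be the event in (20) at time $t_r$. Lemma 2 gives
$$\mathbb P\{\text{the error angle at }t_r\text{ is at least }\pi-2\delta\mid\mathcal F_r\}\ge c(\delta)>0,$$
uniformly in $r$. This event belongs to $\mathcal F_{r+1}$. By the conditional Borel–Cantelli lemma it occurs infinitely often, almost surely. Let $\delta\to0$ along a sequence. ∎

**Remark 1.** In case (i), the other unknowns of [6] are also recovered. The quadratic variation of $R$ gives $\mathcal Q\mathcal Q^\top(t)$. The long-run average of $\Omega_m\,dt-\boldsymbol\Upsilon(R^\top\circ dR)$ gives $b$, and that of $y_i-x_i$ gives $b_i$.

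**Remark 2.** Theorems 1 and 3(i) use only the upper bound on $S_i$. They therefore cover all smoother noises, although the rate is not claimed to be optimal for them. Theorems 2 and 3(ii) use only the lower bound.

### D. Rigid Body Driven by Random Torque

Exact recovery does not require a Brownian attitude. Consider
$$\dot R=R[\Omega]_\times,\qquad d\Omega=f(t,R,\Omega)\,dt+\mathcal Q\,d\beta, \tag{21}$$
with a fixed initial state and $\mathcal Q$ as in Assumption 1. Let $f$ be continuous and locally Lipschitz in the state, and suppose the solution does not explode. This includes Euler's equations with white torque.

The gyroscope records $\int_0^t(\Omega+b)\,ds+\mathcal Q_g\beta_g(t)$, where $\mathcal Q_g$ is invertible and $\beta_g$ is an independent Brownian motion. The vector measurements are
$$y_i(t)=x_i(t)+b_i+\int_{-\infty}^te^{-(t-s)}N_i(s)\,ds, \tag{22}$$
with $N_i$ as in Assumption 2. Their noise spectrum is thus comparable to $S(\omega)/(1+\omega^2)$.

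**Theorem 4.** Consider (21) and (22), observed continuously.

(i) If $\mathcal I_\infty=\infty$, a causal estimator using only the vector measurements almost surely recovers $R(t)$ for all $t>0$. It needs neither $f$, $\mathcal Q$, nor the biases.

(ii) If $\mathcal I_\infty<\infty$, every causal estimator using the vectors and the gyroscope satisfies $\mathbb P\{\|\tilde R(t)\|_I>a\}>0$ for every $t>0$ and $a<1$.

**Proof.** Put $z_i=x_i+\dot x_i$, so that $y_i+\dot y_i=z_i+b_i+N_i$. Since $\dot x_i=[x_i]_\times\Omega$, the process $z_i$ has diffusion matrix $[x_i]_\times\mathcal Q$. If it is stopped when $|\Omega|$ reaches a level $B$, then it and its coefficients are bounded.

(i) Compute (14) from $y_i+\dot y_i$ along the subsequence used in Theorem 3(i). Apply Lemma 3 to the stopped process for each integer $B$. At each positive dyadic time, $\tau$ times the error term tends to zero almost surely, because its second moments are summable. Continuity of $x_i$ and (15) then give $\hat P\to x_ix_i^\top$.

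The path $x_i$ on $(0,t]$ is thus known up to one overall sign. For either candidate $x'$, compute (14) from $(1+d/dt)(y_i-x')$ at a dyadic time in $(0,t)$.

For the correct sign this signal is $b_i+N_i$. By Lemma 3, the difference between the extreme eigenvalues of $\tau G$ tends to zero almost surely. For the wrong sign the signal is $2z_i+b_i+N_i$, and the difference has a positive lower limit. This determines $x_1$ and $x_2$, and hence $R$.

(ii) Given the motion, the Cameron–Martin theorem shows that the gyroscope record on $[0,t]$ is equivalent in law to pure noise. Replacing it by independent noise preserves null events. By conditioning on that noise, we may assume that the estimator uses only $y$.

Extend $x$ backward as a $C^1$ function that is cubic on $[-1,0]$ and zero before $-1$. Then, with the sensors stacked,
$$y(s)=(b_i)_i+\int_{-\infty}^se^{-(s-u)}(z+N)(u)\,du.$$
Stop $z$ at level $B$, and return it linearly to zero on $[t,t+1]$. An affine change of time maps $[-1,t+1]$ to $[0,1]$ and preserves Assumption 2, with new constants. Write $N$ as $N^\bullet$ plus an independent remainder, and condition on the remainder. On $\{\sup_{[0,t]}|\Omega|<B\}$ we have $\hat R(t)=\Phi(z+N^\bullet)$, where $\Phi$ does not depend on $B$.

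Choose a ball and a point $R^*$ as in the proof of Theorem 3(ii). Some smooth angular velocity starting at $\Omega(0)$ steers $R$ to within $\delta/2$ of $R^*$ at time $t$. Since $f$ is bounded near that path, Girsanov's theorem shows that $\Omega$ stays in any uniform neighborhood of it with positive probability. For large $B$, the event
$$A=\Big\{R(t)\text{ is within }\delta\text{ of }R^*,\ \sup_{[0,t]}|\Omega|<B\Big\}$$
therefore has positive probability. By Lemma 2, so does an error angle of at least $\pi-2\delta$. ∎

## V. Examples

Table I evaluates Theorems 1 and 2 for $S=\min(1,|\omega|^{-1-2H})$.

**Table I.** Order of the least mean error $\mathbb E\|\tilde R\|_I$ as $\Delta\to0$.

| Colored noise | No white noise | Fixed $\nu>0$ |
|---|---|---|
| $0<H<1/4$ | $1$ | $1$ |
| $H=1/4$ | $(\log\frac1\Delta)^{-1/2}$ | $(\log\frac1\Delta)^{-1/2}$ |
| $1/4<H\le1/2$ | $\Delta^{2H-1/2}$ | $\Delta^{(4H-1)/(4H+2)}$ |
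| Gauss–Markov | $\Delta^{1/2}$ | $\Delta^{1/4}$ |

The test also resolves the boundary. If $S(\omega)\asymp\omega^{-3/2}(\log\omega)^a$ at infinity, exact recovery is possible if and only if $a\le\frac12$. In the torque-driven model, the critical decay of the vector noise spectrum is $\omega^{-7/2}$. Second-order Gauss–Markov noise, with decay $\omega^{-4}$, permits exact recovery there.

Linearization removes the effect. Replace $R^\top v_i$ in (5) by $v_i+v_i\times\vartheta$, with $\vartheta$ a Brownian motion. For $t\ge1$, let $\Lambda$ be the tent on $[t-\frac12,t+\frac12]$ and let $e$ be a unit vector. Adding $\Lambda e$ to $\vartheta$ and subtracting $\Lambda\,v_i\times e$ from $N_i$ leaves the data unchanged, but moves $\vartheta(t)$ by $e$.

This shift has bounded Cameron–Martin norm, by (23) below. The Kalman error is linear in the underlying Gaussian variables, so Cauchy–Schwarz bounds its variance below by a constant, for all $\Delta$ and $\nu$. Hence, when $\mathcal I_\infty=\infty$ and $\nu$ is fixed, the linearized error covariance exceeds the true optimal error by an unbounded factor as $\Delta\to0$.

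## VI. Conclusion

For a diffusing attitude under Assumptions 1 and 2, almost sure prescribed performance is decided by one integral of the sensor noise spectrum. Divergence gives exact recovery despite unknown biases and unknown diffusion covariance. Convergence forces errors near $180^\circ$ for every causal estimator. A truncated form of the same integral gives the optimal order of the error for sampled data.

The positive results need nondegenerate random excitation of the true motion, and isotropic noise independent of that motion. The constants have not been optimized or evaluated numerically, and sampling rates for the torque-driven model are not established here.

## Appendix A: Proof of Lemma 1

Put $p_j(u)=\sum_kc_{jk}e^{-iku}$. At level $j$, write
$$u=2^{-j}\omega,\qquad r=2^{-j}\max(1,|\omega|),\qquad g_j=\min(r,1/r)^\alpha.$$
Then $|u|\le r$, with equality when $r>1$, and $\sum_jg_j\le C$. By Assumption 2, the ratio $S(\omega)/S(2^j)$ lies between $r^{-2}$ and $r^{-1-2\alpha}$.

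Consider the signed measure $\mu=\sum c_{jk}D_{jk}/s_j$ and the function $f=\sum c_{jk}s_j\Lambda_{jk}$. The Fourier transforms of their level-$j$ parts satisfy
$$|\hat\mu_j|\le Cs_j^{-1}|p_j(u)|\min(1,u^2),\qquad|\hat f_j|\le Cs_j2^{-j}|p_j(u)|\min(1,u^{-2}).$$
Use $|\sum_ja_j|^2\le C\sum_j|a_j|^2/g_j$ and change variables. This gives
$$\int|\hat\mu|^2S\,d\omega\le C\sum_j\int|p_j|^2\,\frac{\min(1,u^4)\,S(\omega)}{g_j\,S(2^j)}\,du,$$
$$\int\frac{|\hat f|^2}{S}\,d\omega\le C\sum_j\int|p_j|^2\,\frac{\min(1,u^{-4})\,S(2^j)}{g_j\,S(\omega)}\,du.$$

For $r\le1$, the two fractions are at most $r^{2-\alpha}$ and $r^{1+\alpha}$. For $r>1$, they are at most $|u|^{-1-\alpha}$ and $|u|^{\alpha-2}$. Both are therefore bounded by $C(1+|u|)^{-1-\alpha}$. Periodicity of $p_j$ and Parseval's identity yield
$$\int|\hat\mu|^2S\,d\omega+\int|\hat f|^2/S\,d\omega\le C\sum c_{jk}^2. \tag{23}$$

The first term proves the variance bound in (a). The increment bound follows from $\int\min(1,\omega^2h^2)S\,d\omega\le Ch^{2\alpha}$.

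For (b), let $\lambda$ be any finite linear combination of point evaluations. Fourier inversion, Cauchy–Schwarz, the bound $S_i\ge cS$ and (23) give
$$|\lambda(f)|^2\le C\,\mathrm{Var}\,\lambda(N)\sum c_{jk}^2.$$
Maximizing over the coefficients shows that $\kappa^2\sum s_j^2\lambda(\Lambda_{jk})^2\le\mathrm{Var}\,\lambda(N)$ for small $\kappa$.

The covariance of $N$ minus that of the series is thus positive semidefinite, and defines a Gaussian process $N^\circ$. Its increment variances are at most those of $N$, so it has a continuous version. The series converges locally uniformly almost surely, because $s_j\le2^{-\alpha j}$. ∎

## Appendix B: Proof of Lemma 2

Put $\zeta_{jk}=D_{jk}z/(\kappa s_j)$, so that $z+N^\bullet=\kappa\sum s_j(\zeta_{jk}+\eta_{jk})\Lambda_{jk}$. It suffices to compare the sequences $\zeta+\eta$ and $\eta$ on finitely many coordinates, with a uniform constant. General events then follow by approximation with cylinder sets under the sum of the two measures.

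For a fixed array $a$, we have $\langle a,\zeta\rangle=\int\varphi^\top dz$ with $\varphi=\sum a_{jk}\chi_{jk}/(\kappa s_j)$. By orthogonality, $\int|\varphi|^2=\sum\rho_j|a_{jk}|^2/(4\kappa^2)$. Since the coefficients of $z$ are bounded, the exponential martingale bound and the Itô isometry give
$$\log\mathbb Ee^{\langle a,\zeta\rangle}\le C\Big(1+\sum\rho_j|a_{jk}|^2\Big),\qquad\mathbb E|\zeta_{jk}|^2\le C\rho_j. \tag{24}$$

Write $\mathbb E_A$ for expectation conditional on $A$. The conditional law of $2\zeta+\eta$ has density
$$f(y)=\mathbb E_A\,e^{2\langle\zeta,y\rangle-2|\zeta|^2}$$
with respect to $\gamma$. Let $\zeta'$ be an independent copy of $\zeta$ under the conditional law, with expectation $\mathbb E'_A$. Averaging $f(2\zeta'+\eta)$ over $\eta$ gives $\mathbb E_Ae^{4\langle\zeta,\zeta'\rangle}$. Jensen's inequality and (24) therefore yield
$$\int f\log f\,d\gamma\le\mathbb E'_A\log\mathbb E_Ae^{4\langle\zeta,\zeta'\rangle}\le\log\frac1p+C\Big(1+\frac1p\sum_{j\ge0}2^j\rho_j^2\Big)=:B.$$
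The number $B$ is finite by (12). Another application of Jensen's inequality gives $\int\sqrt f\,d\gamma\ge e^{-B/2}$.

The vector $\zeta+\eta$ has the law of $\frac12(2\zeta+\eta)+\frac{\sqrt3}2\eta'$, with $\eta'$ an independent standard Gaussian vector. Since $T$ is symmetric with respect to $\gamma$, its conditional density is $Tf$. By Cauchy–Schwarz and (3),
$$\gamma(E)^2\le\int_ETf\,d\gamma\int(Tf)^{-1}d\gamma\le e^B\,\mathbb P(\zeta+\eta\in E\mid A).$$
The lemma follows with $c=pe^{-B}$. ∎
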